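# A Short Convergence Proof for Ucut in the Binomial Mixture Model With U-shape Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article revisits Ucut, the method of Ye and Bickel (2021) for locating the flat part of a U-shaped mixing density from $n$ binomial counts of size $m$. For $m=\Omega(n^{2/3})$, their main theorem gives the rate $n^{-1/3}$ for the two cutoffs and for the $L_1$ error of the fitted density. We give a short, self-contained proof. A deterministic argument bounds the cutoff error by a constant times the sum of a Kolmogorov distance and the grid width. The density is then handled by one maximal inequality, in which the binomial noise appears only as a random shift. No earlier risk bound or limit theorem for the Grenander estimator is needed. On a fine enough grid, the same proof improves the cutoff rate to $\mathcal O(n^{-1/2}+m^{-1/2})$.

## 1 Introduction

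Binomial mixtures are a standard model for heterogeneous counts, from test scores (Lord, 1969) to wildlife surveys (Royle, 2004). We consider the case of a known binomial size $m$, where independently for $i=1,\dots,n$,

$$
s_i\sim F,\qquad m\hat s_i\mid s_i\sim \text{Binomial}(m,s_i), \tag{1.1}
$$

and only the proportions $\hat s_i$ are observed. For fixed $m$ the distribution $F$ is not identifiable (Teicher, 1963), so recent work lets $m$ grow with $n$. For smooth mixing densities, Lee, Baćak and Kennedy (2025) analyzed kernel estimators, and Lee and Kennedy (2026) found the pointwise minimax rates. For direct observations, Birgé (1989) and Reboul (2005) proved $L_1$ risk bounds under monotone and U-shape constraints.

Ye and Bickel (2021) combined binomial noise with a shape constraint in order to threshold the output of GeneFishing (Liu et al., 2019). Their density decreases, drops to a flat part, and then jumps up and increases. Their method Ucut estimates the two jump points by maximizing a likelihood over the pairs that pass a gap test. Their main result, Theorem 15, says that the cutoffs and the fitted density converge at the rate $n^{-1/3}$ when $m=\Omega(n^{2/3})$.

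Their argument is the only one we know of, and it has four stages:

1. Birgé's partition bound is adapted to noisy data (their Theorem 10).
2. That bound and the flat-region asymptotics of Wang (1992) give a feasible pair near the truth (their Theorem 13).
3. Likelihoods are compared with $L_1$ errors through the Kullback–Leibler and $\chi^2$ divergences.
4. The $L_1$ error is converted into a cutoff error.

As printed, the third stage bounds $\mathbb E\int(f-\tilde f)^2$ by $(\mathbb E\int|f-\tilde f|)^2$, which is the Cauchy–Schwarz inequality reversed. We take a different route, guided by two questions.

**Q1** Can the Grenander estimator be controlled under binomial noise without Birgé's theory?

**Q2** Can the cutoffs be located without first proving the cube-root rate for the density?

### 1.1 Main contributions

Both answers are yes, and together they prove the theorem.

#### 1.1.1 A one-sided bound for the Grenander estimator

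The $L_1$ distance between two densities is twice the integral of the positive part of their difference. It is therefore enough to bound the estimator from below. Theorem 2 does this simultaneously for all fitting intervals, so an interval chosen from the data needs no separate analysis. The technique, a min–max formula followed by a martingale inequality, comes from isotonic regression (Meyer and Woodroofe, 2000; Zhang, 2002). What we add is the treatment of the binomial noise as a shift of mean size $\mathcal O(m^{-1/2})$.

#### 1.1.2 A deterministic bound for the cutoffs

Flattening a density across a jump costs a squared Hellinger distance that is *linear* in the length flattened. A crude Hellinger bound therefore locates the jump, and such a bound holds sample by sample (Theorem 4). We obtain it from the standard square-root inequality for likelihood ratios; see van de Geer (1993). Shashiashvili (2018) proved a related samplewise bound for a weighted $L_2$ error of the ordinary Grenander estimator.

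### 1.2 Outline

Section 2 fixes notation and lists the classical facts that we use. Section 3 answers Q1. Section 4 describes Ucut, answers Q2 and states the main theorem, whose proof is completed in Appendices B and C. No result of Ye and Bickel (2021) is assumed.

## 2 Notation

Throughout, $F$ has a density $f\le M<\infty$ on $[0,1]$, so $M\ge1$. Write $P$ for the law of $s_i$, $Q$ for the law of $\hat s_i$, and $Q_n$ for the empirical measure of $\hat s_1,\dots,\hat s_n$. Their distribution functions are $F$, $F^{(m)}$ and $F_{n,m}$. Let

$$
D=\sup_{I\text{ an interval}}|Q_n(I)-P(I)|\le 2\|F_{n,m}-F\|_\infty .
$$

For an interval $I$ and a bounded function $g\ge0$, put

$$
L_I(g)=\int_I\log g\,dQ_n-\int_I g\,dx,\qquad L=L_{(0,1)} .
$$

Subtracting the integral, as in Silverman (1982), spares us from normalizing $g$. The words "decreasing" and "increasing" are meant in the weak sense.

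For $J=(0,c]$ or $J=(0,c)$, the Grenander estimator $g_J$ is the left derivative of the least concave majorant of $t\mapsto Q_n((0,t]\cap J)$ on $[0,c]$. For $J=(c,1)$, an increasing estimator $g_J$ is defined by the reflection $x\mapsto1-x$, which preserves the form of (1.1).

We use four classical facts. Appendix A gives details on the first two.

- **(G1)** The step function $g_J$ has integral $Q_n(J)$. It maximizes $L_J$ among bounded nonnegative functions that are monotone in the same direction.
- **(G2)** In the decreasing case, for $x\in J$,
$$g_J(x)=\inf_{0\le u<x}\ \sup_{v\in J,\ v\ge x}\frac{Q_n(u,v]}{v-u}.$$
- **DKW inequality** (Massart, 1990). The Kolmogorov distance $W$ between a distribution and the empirical distribution of $k$ independent draws from it satisfies $\mathbb P(W>t)\le2e^{-2kt^2}$. In particular, $\mathbb EW\le2/\sqrt k$.
- **Doob's inequality.** A square-integrable martingale $Y_1,\dots,Y_k$ satisfies $\mathbb E\max_jY_j^2\le4\,\mathbb EY_k^2$.

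## 3 Estimation of $F$ under Two Conditions

### 3.1 $F$ with a bounded density

We first control $D$. Up to constants, the following is Theorem 5 and Corollary 6 of Ye and Bickel (2021).

**Proposition 1 (Size of $D$).** *For every $t>0$,*

$$
\mathbb P\Big(D>\frac{2t}{\sqrt n}+\frac{4M}{\sqrt m}\Big)\le2e^{-2t^2},
\qquad\text{and}\qquad
\mathbb ED\le\frac4{\sqrt n}+\frac{4M}{\sqrt m}.
$$

**Proof.** Let $G$ be the empirical distribution function of $m$ independent uniform variables, independent of $s\sim F$, and let $W=\sup_{x\in[0,1]}|G(x)-x|$. Then $G(s)$ has law $Q$ and $|G(s)-s|\le W$. Hence

$$\mathbb EF(x-W)\le F^{(m)}(x)\le\mathbb EF(x+W),$$

so $\|F^{(m)}-F\|_\infty\le M\,\mathbb EW\le2M/\sqrt m$. Now apply the DKW inequality to $F_{n,m}-F^{(m)}$. ∎

### 3.2 $F$ with a monotone density

Next we bound the amount by which any Grenander fit falls short of $f$.

**Theorem 2 (Uniform one-sided $L_1$ bound).** *Suppose $f$ is decreasing on $[0,\mu]$, where $0<\mu\le1$. Let $R=\sup_J\int_J(f-g_J)_+$, the supremum being over all $J=(0,c]$ and $J=(0,c)$ with $0<c\le\mu$. Then*

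$$
\mathbb ER\le4\Big(\frac Mn\Big)^{1/3}+\frac{5M}{\sqrt m}.
$$

**Proof.** *The binomial noise.* Let $f_0$ equal $f$ on $[0,\mu]$ and $0$ on $(\mu,\infty)$, so that $f_0$ is decreasing. Let $U_0<\dots<U_m$ be the order statistics of $m+1$ independent uniform variables, and let $W$ be their Kolmogorov distance from the uniform law. The density of $U_j$ is $(m+1)\binom mj s^j(1-s)^{m-j}$, as in Bayes's billiard-table argument, and $U_j\le j/(m+1)+W$. Therefore

$$
(m+1)\,Q\{j/m\}=\mathbb Ef(U_j)\ge\mathbb Ef_0(j/m+W). \tag{3.1}
$$

Fix $h>0$, put $\eta=h+1/m$, and define

$$q(x)=\frac m{m+1}\,\mathbb Ef_0(x+\eta+W)\le f_0(x).$$

Shifting $f_0$ to the left by $t$ removes mass at most $Mt$ from $(0,\infty)$. Thus

$$
\int_0^\mu(f-q)\le M(\eta+\mathbb EW)+\frac1m. \tag{3.2}
$$

*The sampling noise.* Fix $0<x<\mu-\eta$, and let $v$ be the multiple of $1/m$ in $[x+h,x+\eta)$. For $0\le u\le x$, the interval $(u,v]$ contains at least $m(v-u)$ multiples of $1/m$. Each has positive $Q$-mass, and (3.1) gives

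$$
Q(u,v]\ge q(x)(v-u). \tag{3.3}
$$

The process $Y_u=Q_n(u,v]/Q(u,v]-1$, $0\le u\le x$, changes only at multiples of $1/m$. It is a martingale: for $u<u'$, given the process up to $u$, the count $nQ_n(u',v]$ is binomial with size $nQ_n(u,v]$ and success probability $Q(u',v]/Q(u,v]$.

Put $\xi(x)=\max_u|Y_u|$. Since $\mathbb EY_x^2\le1/(nQ(x,v])$, Doob's inequality and (3.3) give

$$
q(x)\,\mathbb E\xi(x)\le\frac{2q(x)}{\sqrt{nQ(x,v]}}\le2\sqrt{\frac{q(x)}{nh}}. \tag{3.4}
$$

*Combining the two.* Let $J$ have right endpoint $c\le\mu$. If $0<x<c-\eta$, then $v\in J$, and (G2) and (3.3) give $g_J(x)\ge q(x)(1-\xi(x))$. The rest of $J$ has length at most $\eta$. Hence

$$
R\le M\eta+\int_0^\mu(f-q)+\int_0^{(\mu-\eta)_+}q\,\xi .
$$

By (3.2), (3.4) and $\int_0^\mu\sqrt q\le1$,

$$
\mathbb ER\le2Mh+\frac2{\sqrt{nh}}+\frac{2M+1}m+\frac{2M}{\sqrt m}.
$$

Take $h=(M^2n)^{-1/3}$. ∎

When $\mu=1$ and $J=(0,1]$, we have $\int g_J\le1$, so $\int|g_J-f|\le2R$. This already proves Theorem 10 of Ye and Bickel (2021), with explicit constants.

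## 4 Estimation of $F$ with U-shape Constraint

### 4.1 Model

We write $a$ and $b$ for the true cutoffs, which Ye and Bickel denote by $c_l^{(0)}$ and $c_r^{(0)}$. Their two model assumptions amount to the following.

**Assumption 1.** There are $0<a<b<1$ and $\beta,\delta_l,\delta_r>0$ such that

- $f$ is decreasing and at least $\beta+\delta_l$ on $[0,a]$;
- $f=\beta$ on $(a,b]$;
- $f$ is increasing and at least $\beta+\delta_r$ on $(b,1]$.

### 4.2 Method

The inputs of Ucut are a middle point $\mu$, gaps $d_l,d_r$, search limits $c_l^{\max},c_r^{\min}$, and a grid width $\gamma>0$.

**Algorithm 1 (Ucut; Ye and Bickel, 2021).**

1. Let $\tilde g$ equal $g_{(0,\mu]}$ on $(0,\mu]$ and $g_{(\mu,1)}$ on $(\mu,1)$, extended to $0$ and $1$ by continuity.
2. Consider the pairs $c=(c_l,c_r)$ with $c_l\in\{0,\gamma,2\gamma,\dots\}\cap[0,c_l^{\max}]$ and $c_r\in\{c_r^{\min},c_r^{\min}+\gamma,\dots\}\cap[0,1]$. Call $c$ *feasible* if
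$$
\tilde g(c_l)\ge\frac{Q_n(c_l,\mu]}{\mu-c_l}+d_l
\qquad\text{and}\qquad
\tilde g(c_r)\ge\frac{Q_n(\mu,c_r]}{c_r-\mu}+d_r. \tag{4.1}
$$
3. Let $f_c$ equal $Q_n(I_c)/|I_c|$ on the middle piece $I_c=(c_l,c_r]\cap(0,1)$. Let it equal $g_J$ on each nonempty outer piece $J=(0,c_l]$ and $J=(c_r,1)$.
4. Return a feasible pair $\hat c$ maximizing $\ell(c)=\int_{(0,1)}\log f_c\,dQ_n$, together with $\tilde f_{n,m}=f_{\hat c}$.

Here (4.1) is the original gap test with its normalizing factors cleared, and $n\ell(c)$ is the original objective $H_{\mathrm{simplified}}(c)$. Three points of interpretation need to be fixed.

*Refitting.* The definition of $H_{\mathrm{simplified}}$ refits the outer pieces, as in step 3. The accompanying text and the returned values instead reuse $\tilde g$ there. We cover both readings: $g_J$ may be replaced by $\tilde g|_J$ in the score, in the output, or in both.

*Observations at $0$ and $1$.* These would make the maximized likelihood infinite, so $\ell$ omits them. Equivalently, every candidate is allowed atoms at $0$ and $1$, which adds the same amount to every score.

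*No feasible pair.* In this case the original algorithm reports failure. We set $\hat c=(0,1)$, so that the errors are always defined.

**Assumption 2.** $a\le c_l^{\max}<\mu<c_r^{\min}\le b$, $\ 0<d_l<\delta_l$, and $0<d_r<\delta_r$.

The conditions on $\mu$ and the gaps come from Theorem 13 of Ye and Bickel, on which their main theorem rests. The remaining conditions say that the search ranges contain the true cutoffs, without which convergence is impossible.

### 4.3 Analysis

Assumptions 1 and 2 are in force from now on. Put

$$
\varepsilon=D+\gamma,\qquad
w=\min\Big\{\frac a2,\ \frac{1-b}2,\ \mu-c_l^{\max},\ c_r^{\min}-\mu\Big\}.
$$

The positive constants $C$ and $\varepsilon_0$ depend only on $M$ and the numbers in the two assumptions. They do not depend on $n$, $m$, $\gamma$ or the sample, and $C$ may change from line to line.

The first result shows that the gap test rejects points too far inside the flat part and accepts some point just outside it. It is read off from (G2) in Appendix B.

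**Theorem 3 (Feasible pairs).** *The following hold for every sample.*

*(A) Every feasible pair satisfies $c_l\le a+CD$ and $c_r\ge b-CD$.*

*(B) If $\varepsilon\le\varepsilon_0$, there is a feasible pair $c^*$ with $w\le c_l^*<a$, $\ b<c_r^*\le1-w$, and $(a-c_l^*)+(c_r^*-b)\le C\varepsilon$.*

The likelihood rules out errors in the other direction. The selected pair scores at least as well as $c^*$, which forces its fit to be close to $f$ in Hellinger distance on the middle piece. That piece therefore cannot extend far past a jump. Appendix C gives the proof.

**Theorem 4 (Convergence of the cutoffs and the density).** *For all $n,m\ge1$, all $\gamma>0$ and every sample,*

$$
|\hat c_l-a|+|\hat c_r-b|\le C(D+\gamma). \tag{4.2}
$$

*Moreover,*

$$
\mathbb E\big(|\hat c_l-a|+|\hat c_r-b|\big)\le C\big(n^{-1/2}+m^{-1/2}+\gamma\big), \tag{4.3}
$$

$$
\mathbb E\int_0^1|\tilde f_{n,m}-f|\le C\big(n^{-1/3}+m^{-1/2}+\gamma\big). \tag{4.4}
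$$

Ye and Bickel state their theorem through the counts $N_l=nQ_n[0,a]$ and $N_r=nQ_n(b,1]$, and they leave two things implicit. First, the grid must be as fine as the claimed rate, because $\hat c$ lies on it. Second, the cutoff bounds must be read as holding with high probability, because every lattice sample has positive probability under every $f$.

**Corollary 5 (Theorem 15 of Ye and Bickel, 2021).** *Fix any $C_0,C_1>0$, on which $C$ may now also depend. Suppose $\gamma\le C_0n^{-1/3}$ and $m\ge C_1n^{2/3}$. With probability at least $1-2\exp(-2n^{1/3})$,*

$$
|\hat c_l-a|\le Cn^{-1/3}\le CN_l^{-1/3},\qquad
|\hat c_r-b|\le Cn^{-1/3}\le CN_r^{-1/3},
$$

*and, once $n$ is large enough, a feasible pair exists. In addition,*

$$
\mathbb E\int_0^1|\tilde f_{n,m}-f|\le Cn^{-1/3}\le C\big(N_l^{-1/3}+N_r^{-1/3}\big).
$$

*Outside a further event of probability at most $2\exp(-n\beta^2a^2/8)$, the same conclusions follow when the hypothesis on $m$ is replaced by $m\ge C_1\max\{N_l,N_r\}^{2/3}$.*

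**Proof.** Take $t=n^{1/6}$ in Proposition 1, apply Theorems 3 and 4, and use $N_l,N_r\le n$.

For the last assertion, $f\ge\beta$ and the equality in (3.1) give $Q[0,a]\ge\beta ma/(m+1)\ge\beta a/2$. By the DKW inequality, $N_l\ge n\beta a/4$ outside an event of the stated probability. The hypothesis then implies $m\ge C_1(\beta a/4)^{2/3}n^{2/3}$. ∎

## 5 Discussion

The proof is short mainly because it reverses the order of the two conclusions. Ye and Bickel deduce the cutoff rate from the $L_1$ rate, so they need a cube-root risk bound for a likelihood-selected fit before they know where its cutoffs are. Here the cutoffs come first, from $D$ alone. The exponent $1/3$ arises only when $h$ is balanced against $(nh)^{-1/2}$ in Theorem 2.

The bound (4.3) is $o(n^{-1/3})$ when $m\gg n^{2/3}$ and $\gamma\ll n^{-1/3}$, although we do not claim that it is optimal. Since (4.2) is deterministic, it also applies to dependent observations whenever $D$ can be controlled. This may be useful for GeneFishing, where the scores of different genes are correlated.

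# Appendix

## A Review of the Grenander Estimator

Grenander (1956) showed that, for a finite sample of positive numbers, the left derivative of the least concave majorant of the empirical distribution function maximizes the likelihood over decreasing densities. Ties are allowed; see Samworth (2025, Theorem 2.2). Apply this to the observations in $J$. The best total mass $t$ maximizes $Q_n(J)\log t-t$, so it equals $Q_n(J)$. This gives (G1), which is trivial if $Q_n(J)=0$.

For (G2), let $G(t)=Q_n((0,t]\cap J)$. Let $(u_0,v_0]\ni x$ be a maximal linear piece of its least concave majorant, with slope $\lambda=g_J(x)$. The line through this piece lies above $G$ and meets it at $u_0$ and $v_0$. So chords of $G$ starting at $u_0$ have slope at most $\lambda$, and chords ending at $v_0$ have slope at least $\lambda$. This proves (G2) when $v_0\in J$. If $v_0=c\notin J$, then $G$ is constant near $c$, so $\lambda=0$, and (G2) follows because all chords have nonnegative slope.

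## B Proof of Theorem 3

The two tests in (4.1) are separate. By reflection it suffices to treat the left one, since $D$ covers open and closed intervals alike. Taking $u=a$, respectively $v=a$, in (G2) gives

$$
\tilde g(x)\le\beta+\frac D{x-a}\quad(a<x<\mu),
\qquad
\tilde g(x)\ge\beta+\delta_l-\frac D{a-x}\quad(0<x<a).
$$

These bounds are continuous in $x$, so they hold for either one-sided value of $\tilde g$ at a jump. For $0\le x\le c_l^{\max}$ we have $\mu-x\ge w$, and hence

$$
\beta-\frac Dw\le\frac{Q_n(x,\mu]}{\mu-x}\le\beta+\frac{M(a-x)_++D}w .
$$

(A) If $c_l>a$ passes the test, then

$$d_l\le\frac D{c_l-a}+\frac Dw\le\frac{2D}{w(c_l-a)}.$$

Thus $c_l-a\le2D/(wd_l)$.

(B) Put $\kappa=2/(\delta_l-d_l)$. If $(\kappa+1)\varepsilon\le w$, the interval $[a-(\kappa+1)\varepsilon,\ a-\kappa\varepsilon]$ lies in $[w,a)$. Its length is at least $\gamma$, so it contains a grid point $c_l^*$. At this point,

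$$
\tilde g(c_l^*)-\frac{Q_n(c_l^*,\mu]}{\mu-c_l^*}
\ge\delta_l-\frac1\kappa-\frac{M(\kappa+1)+1}{w}\,\varepsilon .
$$

Since $\delta_l-1/\kappa>d_l$, the right side is at least $d_l$ when $\varepsilon$ is below a suitable $\varepsilon_0$. ∎

## C Proof of Theorem 4

Put $K=\max\{M,1/w\}$. We use the following inequality twice.

**Lemma 6.** *Let $I\subset(0,1)$ be an interval, and let $g:I\to[0,K]$ be piecewise monotone with at most three pieces. Then*

$$
L_I(g)\le L_I(f)-\int_I\big(\sqrt g-\sqrt f\big)^2+CD .
$$

**Proof.** One more cut, at $\mu$, splits $I$ into at most four intervals on which both $g$ and $f$ are monotone. So each set $S_{y,z}=\{x\in I:\sqrt{g(x)}>y,\ 1/\sqrt{f(x)}>z\}$ is a disjoint union of at most four intervals. Therefore

$$
\int_I\sqrt{g/f}\,dQ_n=\int_0^{\sqrt K}\!\!\int_0^{1/\sqrt\beta}Q_n(S_{y,z})\,dz\,dy
\le\int_I\sqrt{gf}+4\sqrt{K/\beta}\,D .
$$

Using $\log r\le2(\sqrt r-1)$ and $Q_n(I)\ge\int_If-D$, we get

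$$
L_I(g)-L_I(f)\le\int_I\big(2\sqrt{gf}-2f\big)-\int_I(g-f)+CD,
$$

which is the claim. ∎

We also need the total mass of the fits. For every pair $c$,

$$
Q_n(0,1)\le\int_0^1f_c\le Q_n(0,1)+4D. \tag{C.1}
$$

With refitting, the first inequality is an equality by (G1). Without refitting, we use the argument of Marshall (1970). On $[0,\mu]$, the function $F+D$ is a concave majorant of $t\mapsto Q_n(0,t]$, so

$$Q_n(0,c_l]\le\int_0^{c_l}\tilde g\le F(c_l)+D\le Q_n(0,c_l]+2D.$$

The right piece is symmetric.

**Proof of Theorem 4.** The bound (4.2) is trivial when $\varepsilon>\varepsilon_0$. In Steps 1–3 we therefore assume $\varepsilon\le\varepsilon_0$ and take $c^*$ from Theorem 3(B). In these steps $f_c$ denotes the fit used in the score.

*Step 1: the selected fit is nearly as likely as $\tilde g$.* Let $I=I_{c^*}\subset[w,1-w]$. Each half of $\tilde g$ is monotone with integral at most one, so $\tilde g\le1/w\le K$ on $I$. Then

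$$
L_I(\tilde g)\le L_I(f)+C\varepsilon\le L_I(\beta)+C\varepsilon\le L_I(f_{c^*})+C\varepsilon .
$$

The first inequality is Lemma 6. The second holds because $I\setminus(a,b]$ consists of two intervals of total length at most $C\varepsilon$, so that

$$L_I(f)-L_I(\beta)\le\log(M/\beta)\,Q_n\big(I\setminus(a,b]\big)\le C\varepsilon .$$

The third holds because $Q_n(I)/|I|$ maximizes $L_I$ among constants.

On each outer piece $J$ we have $L_J(\tilde g)\le L_J(f_{c^*})$, by (G1) with refitting and with equality otherwise. Finally, $\ell(c^*)\le\ell(\hat c)$ and (C.1) give $L(f_{c^*})\le L(f_{\hat c})+4D$. Altogether,

$$
L(\tilde g)\le L(f_{\hat c})+C\varepsilon. \tag{C.2}
$$

*Step 2: a Hellinger bound.* The fit may have spikes near $0$ and $1$. We make them cancel by giving a competitor the same spikes.

Let $\theta$ be the value of $f_{\hat c}$ on $I_{\hat c}$, so that $\theta\le1/|I_{\hat c}|\le K$. By monotonicity on the outer pieces, $T=\{x\in(0,1):f_{\hat c}(x)\le K\}$ is an interval containing $I_{\hat c}$. Define $g=f$ on $T$ and $g=f_{\hat c}$ off $T$.

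Since $f\le K$, the function $g$ is decreasing on $(0,\mu]$ and increasing on $(\mu,1)$. Hence $L(g)\le L(\tilde g)$ by (G1). Insert this in (C.2) and cancel the common finite terms off $T$, to get $L_T(f)\le L_T(f_{\hat c})+C\varepsilon$. Lemma 6, applied to $f_{\hat c}$ on $T$, now yields

$$
\int_{I_{\hat c}}\big(\sqrt\theta-\sqrt f\big)^2\le\int_T\big(\sqrt{f_{\hat c}}-\sqrt f\big)^2\le C\varepsilon. \tag{C.3}
$$

*Step 3: the cutoffs.* Suppose $\hat c_l<a$. Then $I_{\hat c}$ contains $(\hat c_l,a]$, where $f\ge\beta+\delta_l$, and $(a,\mu]$, where $f=\beta$. Both intervals have length at least $w(a-\hat c_l)$. Throughout at least one of them,

$$|\sqrt\theta-\sqrt f|\ge\tfrac12\big(\sqrt{\beta+\delta_l}-\sqrt\beta\big).$$

So (C.3) gives $a-\hat c_l\le C\varepsilon$. In the same way, $\hat c_r-b\le C\varepsilon$. Theorem 3(A) bounds the errors in the opposite directions. This proves (4.2), and Proposition 1 then gives (4.3).

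*Step 4: the density.* This step holds for every sample and for either form of the output. Let $R_l$ be the variable $R$ of Theorem 2 for $[0,\mu]$, and let $R_r$ be its reflected counterpart for $[\mu,1]$. The outer pieces contribute at most $R_l+R_r$ to $\int(f-\tilde f_{n,m})_+$.

Since $f\ge\beta$, the middle value satisfies $\theta\ge\beta-D/|I_{\hat c}|$. By (4.2), the middle piece therefore contributes at most

$$
D+\int_{I_{\hat c}}(f-\beta)\le D+M\big(|\hat c_l-a|+|\hat c_r-b|\big)\le C\varepsilon .
$$

Using (C.1), we conclude that

$$
\int_0^1|\tilde f_{n,m}-f|
=2\int_0^1(f-\tilde f_{n,m})_++\int_0^1\tilde f_{n,m}-1
\le2(R_l+R_r)+C\varepsilon .
$$

Taking expectations and applying Theorem 2 and Proposition 1 proves (4.4). ∎
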